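\documentclass{amsart}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\vp}{\varepsilon}

\numberwithin{equation}{section}

\begin{document}

\title[Additive decomposition of norms]{Asymptotically optimal additive decomposition of norms on $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every norm on $\R^2$ is a mixture of absolute values of linear functionals. In higher dimensions this is true only up to a factor. Let $D_n$ be the least factor that suffices for all norms on $\R^n$, that is, the largest distortion needed to embed an $n$-dimensional real normed space linearly into $L_1$. We show that $D_n\sim\sqrt n$, whereas the supremum norm needs only about $\sqrt{2n/\pi}$. More precisely, $D_n\le\sqrt n-c(\ln n)^{-3/2}$ for all $n\ge2$, with an absolute constant $c>0$, and $D_n>\sqrt n-10$ when $n$ is a power of $4$. Applications concern (i) approximation of symmetric convex bodies by zonoids; (ii) comparison of first moments of random vectors; (iii) embeddings into $L_p$ for $1\le p\le2$.
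\end{abstract}

\maketitle

\section{Main result and discussion}

Let $(V,\|\cdot\|)$ be a real normed space of finite dimension $n\ge2$. Call a seminorm $h$ on $V$ \emph{additive} if, for some nonnegative Borel measure $\mu$ on the dual space,
\begin{equation}\label{eq:add}
h(x)=\int_{V^*}|\ell(x)|\,\mu(\dd\ell)\qquad(x\in V).
\end{equation}
The additive seminorms form a convex cone. This cone contains all Euclidean norms, because
\begin{equation}\label{eq:eucl}
|x|:=\sqrt{x\cdot x}=\sqrt{\pi/2}\,\E|x\cdot g|
\end{equation}
for a standard Gaussian vector $g$ in $\R^n$. For $n=2$ every norm is additive, and the main theorem of Pinelis \cite{pinelis} supplies the measure:
\begin{equation}\label{eq:plane}
\|(u,v)\|=\frac{c_0|v|}2+\frac12\int_\R|u-tv|\,\dd\varphi'(t),
\end{equation}
where $\varphi(t):=\|(t,1)\|$ and $c_0\ge0$ is an explicit constant. For $n\ge3$ not every norm is additive, and we ask how much must be lost.

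Let $D(V)$ be the infimum of the numbers $D$ such that, for some additive $h$,
\begin{equation}\label{eq:D}
\|x\|\le h(x)\le D\|x\|\qquad(x\in V).
\end{equation}
The infimum is attained, as one sees by moving $\mu$ to the unit sphere of $V^*$ and using weak compactness. Thus $D(V)$ is the least distortion of a linear embedding of $V$ into $L_1$. Put
\[
D_n:=\sup\{D(V)\colon\dim V=n\}.
\]
Formula \eqref{eq:plane} gives $D_2=1$. John's theorem \cite{john} and \eqref{eq:eucl} give $D_n\le\sqrt n$, and the supremum norm gives $D_n\ge(\sqrt{2/\pi}+o(1))\sqrt n$; see \cite{schneider}. Our main result closes the gap between the leading constants and also bounds the next term.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that, for all $n\ge2$,
\begin{equation}\label{eq:main}
\sqrt n-Cn^{21/80}\le D_n\le\sqrt n-\frac c{(\ln n)^{3/2}}.
\end{equation}
If $n$ is a power of $4$, then
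\begin{equation}\label{eq:four}
D_n>\sqrt n-10.
\end{equation}
\end{theorem}

In particular, $D_n/\sqrt n\to1$. By \eqref{eq:four}, the term subtracted in the upper bound is of the right order along the powers of $4$, up to the logarithmic factor.

The decompositions that give the upper bound are limits of mixtures of the following explicit ones. Call a random vector $X$ in $V$ \emph{admissible} if it takes finitely many values, these values span $V$, and $\|X\|=1$. Given such an $X$, identify $V$ with $\R^n$ in such a way that
\[
\E X\otimes X=I,\qquad\text{where }x\otimes y:=xy^{\mathsf T}.
\]
On the space of real $n\times n$ matrices we use the Hilbert--Schmidt inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $M$ be the covariance operator of the random matrix $X\otimes X$. Let $Q$ be the orthogonal projection onto the span of the eigenvectors of $M$ with eigenvalues greater than $1/8$. Put
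\[
U:=2Q-\Id,\qquad q(x):=\frac{|Q(x\otimes x)|^2}{|x|^4}\in[0,1]\quad(x\ne0).
\]
Note that $U$ is a self-adjoint isometry of the space of matrices.

Let $p$ be the least even perfect square such that $p\ge\max(36,\ln n)$. Then
\begin{equation}\label{eq:p}
p\le\max(36,4\ln n)\le\min(18n,52\ln n).
\end{equation}
Define the numbers
\begin{gather*}
L:=2\pi\sqrt p,\qquad s:=\frac1{20\sqrt{np}},\qquad\sigma:=4e^{-3/2}s,\\
K:=L^2+3+s^2n+\sigma/2,\qquad\tau:=\sigma/K.
\end{gather*}
Take standard Gaussian vectors $g_1,g_2,g_3$ in $\R^n$ and a uniform random sign $\vp$, with $X,g_1,g_2,g_3,\vp$ independent. Let
\[
W:=g_1+g_2+g_3+\vp s\,[U(g_1\otimes g_2)]\,g_3.
\]
Finally, set
\begin{gather}
h_0(x):=\E|x\cdot X|,\qquad
h_1(x):=\frac1K\,\E\int_{-L}^L|x\cdot(W+tX)|\,(1+\vp\cos t)\,\dd t,\notag\\
h_X(x):=\frac1{10}\Big(h_1(x)+8h_0(x)+\Big(1+\frac\tau{50}\Big)|x|\Big).\label{eq:hX}
\end{gather}
Since $1+\vp\cos t\ge0$, the seminorm $h_X$ is additive.

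\begin{theorem}\label{th:explicit}
If $X$ is admissible, then $h_X(x)\ge\|x\|$ for all $x\in V$, and
\[
\E h_X(X)\le\sqrt n-10^{-8}(\ln n)^{-3/2}.
\]
\end{theorem}

The reason for this construction is as follows. The seminorm $h_0$ alone improves on $\sqrt n$ unless $|x\cdot X|$ is nearly constant for the relevant directions $x$. When it is nearly constant, adding $tX$ to $W$ acts on $x\cdot W$ like adding the number $\pm t$. The integral in $t$, which is of the type \eqref{eq:plane}, then replaces the absolute value by a quadratic function plus a cosine. The quadratic part has the same mean in all directions. The cosine part detects $q$, and $q$ distinguishes the values of $X$ from the vectors $x$ with $\|x\|$ close to $|x|$.

Four lemmas are needed. The first three serve the upper bound, and the fourth serves the lower bounds.

\begin{lemma}\label{lem:plane}
For $\vp=\pm1$ and real $w,r$, let
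\[
G_\vp(w,r):=\int_{-L}^L|w+tr|\,(1+\vp\cos t)\,\dd t.
\]
Then
\begin{equation}\label{eq:G1}
0\le L^2+w^2+2\vp(1-\cos w)-G_\vp(w,1)\le2w^2\,\mathbf 1\{|w|>L\}.
\end{equation}
If $R\ge0$ is a random variable with $\E R^2=1$, and $\beta:=1-\E R$, then for fixed $w$ and $\vp$
\begin{equation}\label{eq:G2}
-L^2\beta\le\E G_\vp(w,R)-G_\vp(w,1)\le8L^2\beta.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
The weight $\kappa(t):=1+\vp\cos t$ is even and takes values in $[0,2]$. Since $L$ is a multiple of $2\pi$,
\[
\int_{-L}^L\kappa(t)\,\dd t=2L,\qquad\int_{-L}^L|t|\kappa(t)\,\dd t=L^2.
\]
The function $G_\vp(\cdot,1)$ is even, equals $L^2$ at $0$, and has second derivative $2\kappa$ on $(-L,L)$. So the middle expression in \eqref{eq:G1} vanishes for $|w|\le L$. If $d:=|w|-L>0$, then $G_\vp(w,1)=2L|w|$, and that expression equals $d^2+2\vp(1-\cos d)\in[0,2d^2]$. This proves \eqref{eq:G1}.

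For $r>0$ we have $G_\vp(w,r)=2\int_0^L\max(|w|,tr)\kappa(t)\,\dd t$, whence
\[
\partial_rG_\vp(w,r)=2\int_{\min(|w|/r,L)}^Lt\kappa(t)\,\dd t\in[0,L^2].
\]
This function of $r$ is locally absolutely continuous on $(0,\infty)$. Its derivative is $2u^2\kappa(u)/r$ if $u:=|w|/r<L$, and is $0$ if $u>L$. In both cases it lies in $[0,4L^2/r]$. Integrating twice from $1$, we get
\begin{align*}
0&\le G_\vp(w,r)-G_\vp(w,1)-(r-1)\,\partial_rG_\vp(w,1)\\
&\le4L^2(r\ln r-r+1)\le4L^2(r-1)^2.
\end{align*}
By continuity this extends to $r=0$. Now \eqref{eq:G2} follows, because $\E(R-1)=-\beta\le0$ and $\E(R-1)^2=2\beta$.
\end{proof}

\begin{lemma}\label{lem:gauss}
If $|x|=1$, then $\big|\E G_\vp(x\cdot W,1)-K+\sigma q(x)\big|\le\sigma/50$, where $\vp$ is the random sign in the definition of $W$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Put $\ga_i:=x\cdot g_i$, $S:=\ga_1+\ga_2+\ga_3$, and $y:=s\,[U(g_1\otimes g_2)]^{\mathsf T}x$. Put also
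\[
z:=y\cdot g_3=s\,\langle g_1\otimes g_2,U(x\otimes g_3)\rangle,\qquad
b:=y\cdot x=s\,\langle g_1\otimes g_2,U(x\otimes x)\rangle.
\]
Then $w:=x\cdot W=S+\vp z$. As $U$ is an isometry, $\E b^2=s^2$ and $\E|y|^2=\E z^2=s^2n$. Averaging first over $\vp$, we find
\begin{equation}\label{eq:mean}
\E\big(L^2+w^2+2\vp(1-\cos w)\big)=L^2+3+s^2n+2J,\qquad J:=\E\sin S\sin z.
\end{equation}

To evaluate $J$, condition on $g_1,g_2$. The conditional mean of $\cos\ga_3\sin z$ is $0$, and that of $\sin\ga_3\sin z$ is
\[
\tfrac12\big(e^{-|x-y|^2/2}-e^{-|x+y|^2/2}\big)=e^{-1/2}e^{-|y|^2/2}\sinh b.
\]
Therefore
\[
J=e^{-1/2}\,\E\big[\cos(\ga_1+\ga_2)\,e^{-|y|^2/2}\sinh b\big].
\]
For $b\ne0$ we have $1\le(\sinh b)/b\le e^{b^2/2}\le e^{|y|^2/2}$. It follows that
\[
\big|e^{-|y|^2/2}\sinh b-b\big|\le|b|\,|y|^2/2.
\]
Every centered Gaussian vector $\xi$ satisfies $\E|\xi|^4\le3(\E|\xi|^2)^2$. Given $g_2$, the vector $y$ is centered Gaussian, and $\E(|y|^2\mid g_2)$ is the squared length of a linear image of $g_2$. Two applications of the last inequality thus give $\E|y|^4\le9(s^2n)^2$. By the Cauchy--Schwarz inequality, $\E|b|\,|y|^2\le3s^3n$.

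Next, $\E g_i\cos\ga_i=0$ and $\E g_i\sin\ga_i=e^{-1/2}x$. Hence
\[
\E\big[b\cos(\ga_1+\ga_2)\big]=-e^{-1}s\,\langle x\otimes x,U(x\otimes x)\rangle=-e^{-1}s\,(2q(x)-1).
\]
Together, these facts yield
\begin{equation}\label{eq:J}
|2J-\sigma/2+\sigma q(x)|\le3e^{-1/2}s^3n\le s/400.
\end{equation}

It remains to bound the mean of the right side of \eqref{eq:G1}. A standard normal variable has $L_p$ norm at most $\sqrt p$. By the singular value decomposition and Minkowski's inequality in $L_{p/2}$, the $L_p$ norm of $|Ag_2|$ is then at most $\sqrt p\,|A|$ for each matrix $A$. Also,
\[
\E|g_3|^p=n(n+2)\cdots(n+p-2)\le(n+p)^{p/2}.
\]
We have $z=s\,g_1\cdot Ag_2$ with $A=U(x\otimes g_3)$ and $|A|=|g_3|$. Integrating successively in $g_1,g_2,g_3$ and using \eqref{eq:p}, we obtain
\[
(\E|w|^p)^{1/p}\le\sqrt{3p}+sp\sqrt{n+p}\le\big(\sqrt3+\sqrt{19}/20\big)\sqrt p\le2\sqrt p=L/\pi.
\]
Since $\sqrt n\le e^{p/2}$ and $p\ge36$, this implies
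\begin{equation}\label{eq:tail}
2\E w^2\mathbf 1\{|w|>L\}\le2L^2\pi^{-p}\le160\pi^2p^{3/2}(\sqrt e/\pi)^p\,s\le s/400.
\end{equation}
By \eqref{eq:G1} and \eqref{eq:mean}--\eqref{eq:tail}, the quantity to be estimated is at most $s/200\le\sigma/50$.
\end{proof}

\begin{lemma}\label{lem:q}
If $|x|=1$, then
\begin{equation}\label{eq:q1}
\|x\|\le h_0(x)\le1\qquad\text{and}\qquad q(x)\le36(1-\|x\|).
\end{equation}
On the other hand,
\begin{equation}\label{eq:q2}
\E|X|\,(1-q(X))\le0.89\sqrt n.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:q}]
Choose $f\in\R^n$ such that $f\cdot x=\|x\|$ and $|f\cdot v|\le\|v\|$ for all $v$. Then $|f\cdot X|\le1$, so that $|f|^2=\E(f\cdot X)^2\le1$ and
\[
\|x\|=\E(f\cdot X)(x\cdot X)\le h_0(x)\le\big(\E(x\cdot X)^2\big)^{1/2}=1.
\]
Let $\delta:=1-\|x\|$. Then $|f|\ge1-\delta$. By the definition of $Q$,
\begin{align*}
\tfrac18|Q(f\otimes f)|^2&\le\langle M(f\otimes f),f\otimes f\rangle=\E(f\cdot X)^4-|f|^4\\
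&\le|f|^2-|f|^4\le1-|f|^2\le2\delta.
\end{align*}
Moreover, $|x\otimes x-f\otimes f|^2=1+|f|^4-2(1-\delta)^2\le4\delta$. Thus $\sqrt{q(x)}\le4\sqrt\delta+2\sqrt\delta$, which completes the proof of \eqref{eq:q1}.

Write $Q':=\Id-Q$. The space of matrices has dimension $n^2$, and $n\ge2$. So
\[
\E|Q'(X\otimes X)|^2=\operatorname{tr}(Q'M)+|Q'I|^2\le n^2/8+n\le5n^2/8.
\]
Also, $|X|(1-q(X))\le|X|(1-q(X))^{1/4}=|Q'(X\otimes X)|^{1/2}$. Jensen's inequality now gives \eqref{eq:q2}, since $(5/8)^{1/4}<0.89$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $u_1,\dots,u_N$ be Euclidean unit vectors in $\R^n$ such that $|u_i\cdot u_j|\le\al$ for $i\ne j$, where $0<\al\le1$. Then
\begin{equation}\label{eq:low1}
\frac1{D_n}\le\al+\sqrt{\frac{8\pi}N}\,\Big(\al\sqrt n+\sqrt{2\ln(2N)}\Big).
\end{equation}
If, in addition, $\theta\in(0,1)$ is such that $2\sqrt N\,|w|\le\theta\sum_i|u_i\cdot w|$ for all $w\in\R^n$, then
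\begin{equation}\label{eq:low2}
D_n\ge(1-2\theta)/\al.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\vp_1,\dots,\vp_N$ be independent uniform signs. The contraction principle \cite[Theorem~4.12]{LT}, applied to the function $t\mapsto|t|$, states that
\[
\E\sup_{t\in T}\Big|\sum_i\vp_i|t_i|\Big|\le2\E\sup_{t\in T}\Big|\sum_i\vp_it_i\Big|
\]
for each bounded set $T\subset\R^N$. For $T=\{(u_i\cdot w)_i\colon|w|\le1\}$, the right side is $2\E|\sum_i\vp_iu_i|\le2\sqrt N$. Fix signs for which the supremum on the left is at most $2\sqrt N$. They split $\{1,\dots,N\}$ into sets $A$ and $B$, labeled so that $\#A\ge N/2\ge\#B$, and
\begin{equation}\label{eq:split}
\sum_{i\in A}|u_i\cdot w|\le\sum_{j\in B}|u_j\cdot w|+2\sqrt N\,|w|\qquad(w\in\R^n).
\end{equation}
Consider the norm
\[
\|x\|:=\max\Big(\al|x|,\ \max_{i\in A}|x\cdot u_i|\Big).
\]
It satisfies $\|u_i\|=1$ for $i\in A$ and $\|u_j\|=\al$ for $j\in B$. Suppose that $h(x)=\int|x\cdot w|\,\mu(\dd w)$ satisfies \eqref{eq:D} for this norm. Then
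\begin{equation}\label{eq:sums}
\sum_{i\in A}h(u_i)\ge N/2,\qquad\sum_{j\in B}h(u_j)\le D\al N/2.
\end{equation}
By \eqref{eq:eucl} and the usual bound on the mean of a maximum of Gaussian variables,
\[
\int|w|\,\mu(\dd w)=\sqrt{\pi/2}\,\E h(g)\le D\sqrt{\pi/2}\,\Big(\al\sqrt n+\sqrt{2\ln(2N)}\Big).
\]
Integrate \eqref{eq:split} with respect to $\mu$, insert these bounds, and divide by $DN/2$. This gives \eqref{eq:low1}.

Under the additional assumption, \eqref{eq:split} implies
\[
(1-\theta)\sum_{i\in A}|u_i\cdot w|\le(1+\theta)\sum_{j\in B}|u_j\cdot w|.
\]
Integration and \eqref{eq:sums} now give $D\al\ge(1-\theta)/(1+\theta)\ge1-2\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:explicit}]
Let $|x|=1$, and put $\beta:=1-h_0(x)$ and $\delta:=1-\|x\|$. By \eqref{eq:q1}, $0\le\beta\le\delta$. Since $G_\vp(w,r)$ is even in $r$,
\[
Kh_1(x)=\E G_\vp(x\cdot W,|x\cdot X|).
\]
Apply \eqref{eq:G2} with $R=|x\cdot X|$, conditionally on $(W,\vp)$, and then apply Lemma~\ref{lem:gauss}. As $K\ge L^2$, the result is
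\[
1-\tau q(x)-\frac\tau{50}-\beta\le h_1(x)\le1-\tau q(x)+\frac\tau{50}+8\beta.
\]
By \eqref{eq:hX},
\begin{equation}\label{eq:two}
10-\tau q(x)-9\beta\le10h_X(x)\le10-\tau q(x)+\frac\tau{25}.
\end{equation}
Clearly $\tau\le1/36$, so that $\tau q(x)\le\delta$ by \eqref{eq:q1}. The first inequality in \eqref{eq:two} therefore gives $h_X(x)\ge1-\delta=\|x\|$. By homogeneity, $h_X\ge\|\cdot\|$ on $V$.

The second inequality in \eqref{eq:two} shows that, for all $x\ne0$,
\[
h_X(x)\le(1-0.096\tau)|x|+0.1\tau|x|\,(1-q(x)).
\]
Using $\E|X|\le\sqrt n$ and \eqref{eq:q2}, we conclude that $\E h_X(X)\le\sqrt n-0.007\tau\sqrt n$. Finally, $K\le40p$, and hence $\tau\sqrt n\ge10^{-3}p^{-3/2}$. By \eqref{eq:p},
\[
0.007\tau\sqrt n\ge7\cdot10^{-6}(52\ln n)^{-3/2}\ge10^{-8}(\ln n)^{-3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{The upper bound.} Put $\Delta:=\sqrt n-10^{-8}(\ln n)^{-3/2}$. Let $\mathcal H$ be the convex hull of the seminorms $h_X$ on $V$, over all admissible $X$. Each $h\in\mathcal H$ is additive and dominates $\|\cdot\|$. Fix $\eta\in(0,1)$ and a finite $\eta$-net $F$ in the unit sphere of $V$ that contains a basis.

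We claim that some $h\in\mathcal H$ is less than $\Delta+\eta$ on $F$. Otherwise, the convex set $\{(h(x))_{x\in F}\colon h\in\mathcal H\}$ can be separated from the open orthant $(-\infty,\Delta+\eta)^F$. This produces a probability distribution $\nu$ on $F$ with $\int h\,\dd\nu\ge\Delta+\eta$ for all $h\in\mathcal H$. Mixing $\nu$ with a small multiple of the uniform distribution, we get a distribution $\nu'$ with support $F$ such that $\int h\,\dd\nu'>\Delta$ for all $h\in\mathcal H$. A random vector $X$ with law $\nu'$ is admissible, and so this contradicts Theorem~\ref{th:explicit}.

For $h$ as in the claim, the maximum $D$ of $h$ on the unit sphere satisfies $D\le\Delta+\eta+\eta D$. Letting $\eta\to0$, we get $D(V)\le\Delta$.

\smallskip
\emph{Powers of $4$.} We may assume $n\ge256$, since \eqref{eq:four} is trivial otherwise. For $n$ a power of $4$, the Kerdock codes provide $m:=n/2+1$ orthonormal bases of $\R^n$ that are mutually unbiased: $|u\cdot u'|=n^{-1/2}$ whenever $u$ and $u'$ belong to different bases \cite{CCKS}. Let $u_1,\dots,u_N$ be all their vectors, so that $N=mn$ and $\al=n^{-1/2}$.

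For each basis, consider the space of traceless matrices that are diagonal in it. These $m$ spaces are mutually orthogonal, because $\langle u\otimes u,u'\otimes u'\rangle=1/n$ for $u,u'$ from different bases. Let $|w|=1$. The projection of $w\otimes w-I/n$ onto the space of a given basis has squared norm $\sum(u\cdot w)^4-1/n$, where the sum is over that basis. By Bessel's inequality,
\[
\sum_{i=1}^N(u_i\cdot w)^4\le\frac mn+1-\frac1n=\frac32.
\]
Since $\sum_i(u_i\cdot w)^2=m$, H\"older's inequality gives $m^3\le\frac32\big(\sum_i|u_i\cdot w|\big)^2$. So the additional assumption of Lemma~\ref{lem:split} holds with
\[
\theta=\frac{\sqrt{6n}}m<\frac5{\sqrt n}<1,
\]
and \eqref{eq:low2} yields \eqref{eq:four}.

\smallskip
\emph{Arbitrary dimensions.} After adjusting $C$, it suffices to consider large $n$. We use two known facts:
\begin{itemize}
\item for all large $t$, the interval $[t-t^{21/40},t]$ contains a prime \cite{BHP};
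\item for each odd prime $p'$, there is a Hadamard matrix (a square $\pm1$ matrix with orthogonal rows) of order $2(p'+1)$ \cite{paley}.
\end{itemize}
Let $p_1$ be the largest prime not exceeding $\sqrt n$. Let $p_2$ be the largest prime such that $k:=2(p_2+1)\le p_1$. Then
\[
\sqrt n-O(n^{21/80})\le k\le p_1\le\sqrt n.
\]
Take a Hadamard matrix $(H_{ij})$ of order $k$. As $kp_1\le n$, there are orthonormal vectors $e_{j,t}$ in $\R^n$ indexed by $j\in\{1,\dots,k\}$ and $t\in\Z/p_1\Z$. Define
\[
u_{a,b,i}:=\frac1{\sqrt k}\sum_{j=1}^kH_{ij}\,e_{j,\,aj+b}\qquad(a,b\in\Z/p_1\Z,\quad1\le i\le k).
\]
These are unit vectors, and distinct ones with the same pair $(a,b)$ are orthogonal. Two vectors with different pairs $(a,b)$ have at most one $e_{j,t}$ in common, because $1,\dots,k$ are distinct modulo $p_1$. Hence Lemma~\ref{lem:split} applies with $\al=1/k$ and $N=kp_1^2\sim n^{3/2}$. By \eqref{eq:low1}, $1/D_n\le1/k+O(n^{-3/4}\sqrt{\ln n})$. Therefore
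\[
D_n\ge k-O(n^{1/4}\sqrt{\ln n})\ge\sqrt n-O(n^{21/80}).\qedhere
\]
\end{proof}

Let us compare these results with earlier work. The equality $D_2=1$ is contained in Lindenstrauss \cite{lind}. A formula of the type \eqref{eq:plane} also appears in Dor \cite[Proposition~1.3]{dor}; see \cite{lonke} for its recent use with rotationally symmetric norms. In higher dimensions, the closest result known to us is Schneider's \cite{schneider} on zonoids enclosing the cross-polytope. In our notation it reads
\begin{equation}\label{eq:cube}
D(\ell_\infty^n)=\E|\vp_1+\dots+\vp_n|\sim\sqrt{2n/\pi}.
\end{equation}
We do not know of an earlier lower bound on $D_n$ with a larger leading constant, or of an earlier improvement on John's bound of the size in \eqref{eq:main}.

Several ideas in the proofs come from elsewhere. Fourth moments and nearly equiangular systems of vectors are familiar from the study of projection constants. For that different quantity, K\"onig and Tomczak-Jaegermann \cite{KTJ} proved the upper bound $\sqrt n-c/\sqrt n$. Random halving controlled by the contraction principle is the method of Talagrand \cite{tal} for embedding subspaces of $L_1$ into $\ell_1^N$. Here it produces two halves that additive seminorms can hardly tell apart, while a general norm separates them by the factor $1/\al$. The vectors $u_{a,b,i}$ are a variant of the Steiner frames of \cite{FMT}. Formula \eqref{eq:G1} rests on the recovery of a convex function from its second derivative, as in \cite{pinelis}.

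\begin{remark}
Theorem~\ref{th:main} does not determine the exact order of $\sqrt n-D_n$. A factor of order $(\ln n)^{3/2}$ remains between the bounds for powers of $4$, and a power of $n$ remains for general $n$. The value $c=10^{-8}$ has not been optimized and is of no practical use in small dimensions. Also, while each $h_X$ is explicit, the weights with which these seminorms are mixed come from a separation argument. The partition in Lemma~\ref{lem:split} is obtained by a random choice.
\end{remark}

\section{Applications}

A zonoid centered at the origin is a compact convex set whose support function is an additive seminorm. The support function of an origin-symmetric convex body is a norm, and inclusion of convex bodies corresponds to inequality of their support functions. So $D_n$ is the least $\lambda$ such that, for every origin-symmetric convex body $P\subset\R^n$, some centered zonoid $Z$ satisfies
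\begin{equation}\label{eq:zon}
P\subseteq Z\subseteq\lambda P.
\end{equation}

\begin{corollary}
The least $\lambda$ for which \eqref{eq:zon} can be achieved for all origin-symmetric convex bodies $P\subset\R^n$ is $(1+o(1))\sqrt n$. For all large $n$, and also for $n=4096$, some body needs a strictly larger $\lambda$ than the cross-polytope does.
\end{corollary}

Only the easy inequality in \eqref{eq:cube} is needed here. The support function of the cross-polytope is $\|\cdot\|_\infty$, and convexity gives
\[
\|x\|_\infty\le\E\Big|\sum_i\vp_ix_i\Big|\le\|x\|_\infty\,\E\Big|\sum_i\vp_i\Big|.
\]
The last expectation is asymptotic to $\sqrt{2n/\pi}$. For even $n$ it equals $n2^{-n}\binom n{n/2}\le\sqrt{2n/\pi}$. At $n=4096$ this is less than $52$, whereas $D_{4096}>54$ by \eqref{eq:four}.

\begin{center}
***
\end{center}

Additive decompositions carry inequalities between first absolute moments over from random variables to random vectors. In the plane nothing is lost, and this is how \cite{pinelis} extends an inequality of Buja, Logan, Reeds and Shepp. Theorem~\ref{th:main} gives the cost of the general transfer principle in dimension $n$.

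\begin{corollary}
Let $X$ and $Y$ be integrable random vectors in a real normed space $V$ of dimension $n\ge2$. If $\E|\ell(X)|\le\E|\ell(Y)|$ for all $\ell\in V^*$, then
\[
\E\|X\|\le D_n\E\|Y\|\le\big(\sqrt n-c(\ln n)^{-3/2}\big)\E\|Y\|.
\]
No factor smaller than $D_n$ works for all such $V,X,Y$. In particular, the factor $\sqrt n-10$ does not work when $n$ is a power of $4$.
\end{corollary}

The inequality follows by integrating the hypothesis with respect to $\mu$ and using \eqref{eq:D}.

Optimality follows from a standard duality argument. The case $X=Y$ shows that the factor must be at least $1$, so suppose that $1<D<D(V)$. Let $\Sigma$ be the unit sphere of $V$. In $C(\Sigma)$, the cone of additive seminorms is disjoint from the open convex set $\{\psi\colon1<\psi<D\}$. Hence there is a nonzero signed measure $\nu$ on $\Sigma$ whose integral is nonpositive on the cone and positive on that set. Let $\nu=\nu_+-\nu_-$ be its Jordan decomposition. Taking the infimum over $\psi$ gives $\nu_+(\Sigma)\ge D\nu_-(\Sigma)$, so we may normalize $\nu_+(\Sigma)=1$. Let $X$ have law $\nu_+$, and let the law of $Y$ be $\nu_-$ completed by an atom at $0$. Then the hypothesis holds, and $\E\|X\|=1\ge D\E\|Y\|$.

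\begin{center}
***
\end{center}

Finally, for $1\le p\le2$ the space $L_p$ is linearly isometric to a subspace of $L_1$ \cite{BDK}. So no linear embedding of $V$ into $L_p$ has distortion less than $D(V)$. Since $L_p$ contains every Euclidean space isometrically, John's theorem gives an embedding with distortion at most $\sqrt n$. Theorem~\ref{th:main} thus has the following consequence.

\begin{corollary}
Let $1\le p\le2$ and $n\ge2$. The largest distortion needed to embed an $n$-dimensional real normed space linearly into $L_p$ lies between $\sqrt n-Cn^{21/80}$ and $\sqrt n$. If $n$ is a power of $4$, it exceeds $\sqrt n-10$.
\end{corollary}

\end{document}
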